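# Closed range and norm convergence of the splitting self-adaptive step size for affine split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The splitting self-adaptive algorithm of Tang, Zhu and Yu is known to converge weakly. We study its norm convergence for the problem of finding $x\in C$ with $Ax=y$, where $C$ is a closed affine subspace of a Hilbert space. Our main theorem concerns constant relaxation parameters $(\rho_1,\rho_2)$ in an open subset of $(0,1)^2$. This set contains the pair $(0.9,0.9)$ used by those authors and, for each $\rho_1$, all $\rho_2$ sufficiently close to $1$. For these parameters and a given bounded operator $A$, the algorithm converges in norm for all consistent problems and all initial points if and only if $A$ has closed range. For every other $A$, some subspace and initial point keep the error above $1-\varepsilon$ times its initial value, while $\|Ax^k-y\|$ tends to zero as fast as one prescribes. A restriction on the parameters is necessary: when $4\rho_2<\rho_1$, norm convergence always holds for certain compact operators of infinite rank. For all parameters in $(0,1)^2$, truncating the step size at $\log^2(k+2)$ gives norm convergence on every consistent problem of this form.

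**MSC:** 90C25; 47J25; 65J20

**Keywords:** split feasibility problem; self-adaptive step size; norm convergence; closed range; ill-posed problem

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of a closed convex set $C$ whose image under a bounded linear operator $A$ lies in a closed convex set $Q$. Censor *et al.* [2] extended it to the multiple-sets split feasibility problem (MSSFP). Byrne's CQ algorithm [3] solves the SFP with a step size that depends on $\|A\|$. López *et al.* [4] and Zhao and Yang [5] removed this dependence by computing one step size from the current residuals. Tang, Zhu and Yu [6] then split the step size: the constraints in the domain and those in the image space each receive their own. They proved weak convergence in Hilbert spaces.

In an inverse problem one wants the error itself to tend to zero. For general convex sets this cannot be expected, as the examples of Hundal [7] and of Bauschke *et al.* [8] show. A recent example for the Douglas–Rachford algorithm is given in [9]. These examples rely on nonlinear sets. For subspaces, Paszkiewicz [10], Kopecká and Müller [11] and Kopecká and Paszkiewicz [12] obtained products of projections that do not converge in norm, by applying specially built projections in an irregular order. In contrast, the methods of [3–5] converge in norm on consistent affine problems (see Remark 3.1).

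When several operators are treated separately with adaptive step sizes, norm convergence has been proved after truncating the steps at a constant. This is done by Leitão and Svaiter [13] for the projective Landweber–Kaczmarz method and by Jin *et al.* [14] for stochastic mirror descent. The algorithm of [6] has no truncation. It is therefore natural to ask for which operators it converges in norm, at least when the constraints are affine.

In this paper, we answer this question for one affine subspace and one linear equation, when the relaxation parameters are constant and *admissible* in the sense of Definition 2.1. The parameters used in the experiments of [6] are admissible. Norm convergence for all subspaces and initial points then holds exactly when $A$ has closed range. Thus the failure occurs for every ill-posed operator, in particular for every compact operator of infinite rank. It occurs although only one of the two steps is adaptive, the other being a fixed relaxed projection. We also show that the criterion is false when $4\rho_2<\rho_1$, and that a slowly growing truncation suffices for norm convergence.

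The construction borrows two ideas from [7, 10–12]: a path along the quarter circles joining orthonormal vectors, and the use of widely separated scales. We first solve a limiting form of the iteration in which the operator no longer appears. A fixed point argument then turns this solution into an exact orbit for any prescribed operator with nonclosed range.

Section 2 contains the notation and auxiliary lemmas. The positive results are proved in Section 3. The limiting iteration is solved in Section 4, and the closed range criterion is proved in Section 5. Section 6 states what remains open.

## 2 Preliminaries

All Hilbert spaces are real, $P_C$ is the metric projection onto $C$, and $\rightharpoonup$ denotes weak convergence. Let $A:H_1\to H_2$ be a nonzero bounded linear operator. The MSSFP is to find

$$x\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^rQ_j. \tag{1}$$

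For positive weights, put $g_1(x)=\frac12\sum_i\alpha_i\operatorname{dist}(x,C_i)^2$ and $g_2(x)=\frac12\sum_j\beta_j\operatorname{dist}(Ax,Q_j)^2$. With constant parameters $\rho_1,\rho_2\in(0,1)$, the algorithm of [6, Theorem 3.1] is

$$x^{k+1}=x^k-\sum_{i=1}^2\rho_i\frac{2g_i(x^k)}{\|\nabla g_i(x^k)\|^2}\nabla g_i(x^k), \tag{2}$$

where a term is omitted if $g_i(x^k)=0$. We mainly consider the problem

$$\text{find }x\in C\text{ with }Ax=y, \tag{3}$$

where $C$ is a closed affine subspace and $y\in A(C)$. Then (2) becomes the algorithm of [6, Corollary 3.2]:

$$x^{k+1}=x^k+\rho_1(P_Cx^k-x^k)-\lambda_kA^*(Ax^k-y),\qquad \lambda_k=\rho_2\frac{\|Ax^k-y\|^2}{\|A^*(Ax^k-y)\|^2}. \tag{4}$$

If $Ax^k=y$, we put $\lambda_k=\rho_2/\|A\|^2$. Thus $\lambda_k\ge\rho_2/\|A\|^2$ for all $k$.

Throughout, we write

$$a=\rho_1,\qquad b=\rho_2,\qquad \kappa=2-a-b,\qquad M=A^*A.$$

After a translation, the solution nearest to $x^0$ is $0$. Then $C$ is a linear subspace, $y=0$, and, with $P=I-P_C$,

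$$x^{k+1}=x^k-aPx^k-v^k,\qquad v^k=\lambda_kMx^k. \tag{5}$$

The step size rule in (4) says that $\|v^k\|^2=b\langle v^k,x^k\rangle$. The first lemma follows the argument of [6] and also allows shorter steps.

**Lemma 2.1** *Suppose that in (5) we have $\inf_k\lambda_k>0$ and $\|v^k\|^2\le b\langle v^k,x^k\rangle$. Then $\|x^k\|$ is nonincreasing, $\sum_k(\|Px^k\|^2+\lambda_k\|Ax^k\|^2)<\infty$, and $x^k\rightharpoonup0$.*

*Proof* Since $\|aPx^k+v^k\|^2\le2a^2\|Px^k\|^2+2\|v^k\|^2$,

$$\|x^{k+1}\|^2\le\|x^k\|^2-2a(1-a)\|Px^k\|^2-2(1-b)\lambda_k\|Ax^k\|^2.$$

This gives the first two assertions. It also shows that every weak cluster point lies in $\Omega=C\cap\ker A$. All iterates lie in $\Omega^\perp$, so the only weak cluster point is $0$. □

For a finitely supported even sequence $\gamma$ on $\mathbb Z$, write $\hat\gamma(\vartheta)=\sum_i\gamma(i)\cos i\vartheta$.

**Definition 2.1** Given such a $\gamma$, define an even sequence $\nu$ by

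$$\nu(i)=\gamma(i)-\gamma(i-1)\quad(i\ge1),\qquad \nu(0)=\frac{1-b+b\nu(1)}{\kappa}.$$

The pair $(a,b)\in(0,1)^2$ is *admissible* if, for some $\gamma$,

$$\hat\nu(\vartheta)>0\quad\text{and}\quad(2-2\cos\vartheta)\big(\hat\nu(\vartheta)-a\hat\gamma(\vartheta)\big)<a\quad\text{for all }\vartheta. \tag{6}$$

The admissible pairs form an open set, because the inequalities are strict.

**Lemma 2.2** *The pair $(0.9,0.9)$ is admissible. So is every pair in $(0,1)^2$ with $4(1-b)<a(2-a-b)$. In particular, for each $a\in(0,1)$, the pair $(a,b)$ is admissible for all $b<1$ sufficiently close to $1$.*

*Proof* For the second assertion take $\gamma=0$. For the first, take $\gamma(0)=0.075$, $\gamma(\pm2)=-0.015$, and $\gamma(i)=0$ otherwise. Then $\nu(0),\dots,\nu(3)$ are $0.1625$, $-0.075$, $-0.015$, $0.015$. With $\xi=1+\cos\vartheta\in[0,2]$, we have

$$\hat\nu=0.0125+0.12(2-\xi)^2(\xi+0.5)>0$$

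and

$$\begin{aligned}(1-\cos\vartheta)(\hat\nu-0.9\hat\gamma)&=0.424+0.052\xi-\xi^2(0.864-0.606\xi+0.12\xi^2)\\&\le0.424+0.052\xi-0.132\xi^2<0.43<\tfrac a2.\qquad\square\end{aligned}$$

We shall define vectors through their Gram matrices. From now on, except when referring to the weights in (2), $\alpha$ denotes a finitely supported real sequence and $\beta_k=\sum_{l\le k}\alpha_l$. For a symmetric matrix $G$, write $G[\alpha]=\sum_{k,l}G_{kl}\alpha_k\alpha_l$.

Suppose that $B$ and $G-B$ are positive semidefinite. Realizing them as Gram matrices in two orthogonal spaces, we obtain vectors $x_k$ and an orthogonal projection $P$ such that $\langle x_k,x_l\rangle=G_{kl}$ and $\langle Px_k,Px_l\rangle=B_{kl}$. With $w_k=x_k-x_{k+1}$ and $v_k=w_k-aPx_k$, expansion gives

$$\langle v_k,x_l\rangle=G_{kl}-G_{k+1,l}-aB_{kl}, \tag{7}$$

$$\|v_k\|^2-b\langle v_k,x_k\rangle=\|w_k\|^2-b\langle w_k,x_k\rangle+2aB_{k,k+1}-a\kappa B_{kk}. \tag{8}$$

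Admissibility enters only through the following lemma.

**Lemma 2.3** *Let $\gamma$ satisfy (6) and vanish for $|i|\ge d$. There are $q>1$ and $\eta>0$ with the following property. Let $\{\sigma_k\}_{k\in\mathbb Z}$ be positive and summable, with $q^{-1}\le\sigma_{k+1}/\sigma_k\le q$. Then there are vectors $y_k$ in a Hilbert space and an orthogonal projection $P$ such that*

$$\langle y_k,y_l\rangle=\sum_{i\ge l}\sigma_i+\gamma(l-k)\sigma_l\quad(k\le l),\qquad a\langle Py_k,Py_l\rangle=\nu(l-k)\sigma_l\quad(k<l), \tag{9}$$

*and, with $u_k=y_k-y_{k+1}-aPy_k$:*

(i) *$\langle u_k,y_l\rangle=0$ for $k<l$, and $\|u_k\|^2=b\langle u_k,y_k\rangle$;*

(ii) *$\|\sum_k\alpha_kPy_k\|^2\ge\eta\sum_k\sigma_k\alpha_k^2$ and $\|\sum_k\alpha_k(I-P)y_k\|^2\ge\eta\sum_k\sigma_k\beta_k^2$;*

(iii) *$\|Py_k\|^2=O(\sigma_k)$, with a constant depending only on $a,b,\gamma$.*

*Proof* Define $G$ and the off-diagonal entries of $B$ by (9). Define $B_{kk}$ so that the right-hand side of (8), written in terms of $G$ and $B$, is zero. The right-hand side of (7) vanishes for $k<l$ by the definition of $\nu$. Moreover,

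$$G_{kk}-2G_{k,k+1}+G_{k+1,k+1}=\big(1-2\nu(1)+O(q-1)\big)\sigma_k,$$

$$G_{kk}-G_{k,k+1}=\big(1-\nu(1)+O(q-1)\big)\sigma_k.$$

Hence $aB_{kk}=(\nu(0)+O(q-1))\sigma_k$. It remains to prove the bounds in (ii) for $B$ and $G-B$.

The matrix $aB$ vanishes for $|k-l|>d$, and its other entries are $(\nu(k-l)+O(q-1))\sqrt{\sigma_k\sigma_l}$. By Parseval's identity,

$$aB[\alpha]\ge\big(\min\hat\nu-O(q-1)\big)\sum_k\sigma_k\alpha_k^2.$$

Next put $\psi_k=\sqrt{\sigma_k}\,\beta_k$, so that $\psi\in\ell^2(\mathbb Z)$. The term $\sum_{i\ge l}\sigma_i$ in (9) contributes $\|\psi\|^2$ to $G[\alpha]$. Also $\sqrt{\sigma_k}\,\alpha_k=\psi_k-\psi_{k-1}+O(q-1)\psi_{k-1}$. Therefore

$$a(G-B)[\alpha]\ge\Big(\min_\vartheta\big\{a-(2-2\cos\vartheta)(\hat\nu-a\hat\gamma)\big\}-O(q-1)\Big)\|\psi\|^2.$$

By (6), both constants are positive when $q$ is close to $1$. □

The next lemma shows how to correct an approximate solution by changing only the projection.

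**Lemma 2.4** *Let $\{x_k\}_{k\ge0}$ be vectors, $P$ an orthogonal projection and $\prec$ a linear order on the indices. Let $G$, $B$ and $v_k$ be as in (7). Define a symmetric matrix $F$ by*

$$F_{kl}=\langle v_k,x_l\rangle\quad(k\prec l),\qquad \kappa F_{kk}=\|v_k\|^2-b\langle v_k,x_k\rangle+2F_{k,k+1}. \tag{10}$$

*Suppose that $B'=B+F/a$ and $G-B'$ are positive semidefinite. Then a realization of $(G,B')$ satisfies $\langle v'_k,x'_l\rangle=0$ for $k\prec l$, and $\|v'_k\|^2=b\langle v'_k,x'_k\rangle$.*

*Proof* Replacing $B$ by $B'$ adds $-F_{kl}$ to (7) and $2F_{k,k+1}-\kappa F_{kk}$ to (8). □

We also use three standard facts.

- The range of $A$ is not closed if and only if the positive part of the spectrum of $A^*A$ accumulates at $0$.
- Hardy's inequality: $\sum_{s\ge1}\big(\frac1s\sum_{k<s}d_k\big)^2\le4\sum_{k\ge0}d_k^2$.
- The Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

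## 3 Norm convergence under a growth condition on the step size

In this section, $\rho_1,\rho_2\in(0,1)$ need not be admissible. The proof of the first theorem adapts the argument of Jones [15] and Temlyakov [16] for greedy algorithms.

**Theorem 3.1** *Assume the hypotheses of Lemma 2.1. Suppose that $\lambda_k\le\Lambda_k$ for a nondecreasing sequence $\{\Lambda_k\}$ with*

$$\sum_{k\ge1}\frac1{k\sqrt{\Lambda_k}}=\infty. \tag{11}$$

*Then $\{x^k\}$ converges in norm to the solution nearest to $x^0$.*

*Proof* Put $d_k^2=\|Px^k\|^2+\lambda_k\|Ax^k\|^2$, so that $\sum_kd_k^2<\infty$. For $k<s$,

$$|\langle x^k-x^{k+1},x^s\rangle|\le a\|Px^k\|\|Px^s\|+\lambda_k\|Ax^k\|\|Ax^s\|\le\big(1+\sqrt{\lambda_k/\lambda_s}\big)d_kd_s.$$

As $\inf_s\lambda_s>0$, summation gives $|\langle x^0-x^s,x^s\rangle|=O\big(\sqrt{\Lambda_s}\,d_s\sum_{k<s}d_k\big)$. By the Cauchy–Schwarz and Hardy inequalities,

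$$\sum_{s\ge1}\frac{|\langle x^0-x^s,x^s\rangle|}{s\sqrt{\Lambda_s}}<\infty.$$

It follows from (11) that $\langle x^0-x^s,x^s\rangle\to0$ along a subsequence. Since $x^s\rightharpoonup0$, we have $\|x^s\|\to0$ along that subsequence. The norms are nonincreasing, so the whole sequence converges. □

**Corollary 3.2** *For problem (3), the iteration (4) converges in norm if $A$ has closed range. For arbitrary $A$, it converges in norm if $\lambda_k$ is replaced by $\min\{\lambda_k,\log^2(k+2)\}$.*

*Proof* In the first case $A^*$ is bounded below on the range of $A$, so $\{\lambda_k\}$ is bounded. In the second case take $\Lambda_k=\log^2(k+2)$. □

**Remark 3.1** No growth condition is needed when the step size is not split. On problem (3), the methods of [3–5] take the form $x^{k+1}=x^k-\lambda_kTx^k$ after at most one step, with a single positive semidefinite operator $T$. For the CQ methods, $T=P_CMP_C$. Their usual convergence proofs give $\sum_k\lambda_k\langle Tx^k,x^k\rangle<\infty$, with $\inf_k\lambda_k>0$. As in Hanke *et al.* [17], let $s\to\infty$ through indices at which $\langle Tx^s,x^s\rangle$ is smallest so far. Then $\sum_{k<s}\lambda_k|\langle Tx^k,x^s\rangle|\to0$ by dominated convergence, and the proof ends as above.

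For small $\rho_2$, condition (11) can hold automatically even though the range of $A$ is not closed.

**Theorem 3.3** *Let $4\rho_2<\rho_1$. Suppose that the spectrum of $A^*A$ is contained in $\{0\}\cup\{\mu_n:n\ge1\}$, where $\mu_n>0$, $\mu_n\downarrow0$ and $\mu_{n+1}\le\exp(-e^{2/\mu_n})$. Then the iteration (4) converges in norm for every problem (3) and every $x^0$.*

*Proof* Put $p^k=Px^k$, $\theta=1-a/2$ and $R_k=\theta^{-k}\|v^k\|$. We have $p^{k+1}=(1-a)p^k-Pv^k$. If $\{R_k\}$ is bounded, then $\sum_k\|v^k\|$ and $\sum_k\|p^k\|$ are finite, so $\{x^k\}$ is a Cauchy sequence.

Suppose that $\{R_k\}$ is unbounded. Call $k$ a record if $R_k>\max\{\|p^0\|,R_0,\dots,R_{k-1}\}$. Let $k$ be a record, and let $l>k$ with no record strictly between $k$ and $l$. Then $\|v^j\|\le\theta^jR_k$ for all $j<l$. Induction gives $\|p^j\|\le(2/a)\theta^jR_k$ for $j\le k$. From

$$x^k-x^l=\big(1-(1-a)^{l-k}\big)p^k+\sum_{j=k}^{l-1}(I-aP)^{l-1-j}v^j$$

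we obtain $\|x^k-x^l\|\le(4/a)\|v^k\|$. Put $c=1-4b/a\in(0,1)$. Then

$$\langle v^k,x^l\rangle\ge\langle v^k,x^k\rangle-\frac4a\|v^k\|^2=c\langle v^k,x^k\rangle,$$

and hence $\|Ax^l\|\ge c\|Ax^k\|$. If $k_0$ is the first record, it follows that

$$\|Ax^l\|\ge c^l\|Ax^{k_0}\|>0\qquad(l\ge k_0). \tag{12}$$

Let $T_n=e^{1/\mu_n}$, so that $\mu_{n+1}\le\exp(-T_n^2)$. By (12), for large $n$ and $k_0\le k\le T_n$ we have $\|Ax^k\|^2\ge2\mu_{n+1}\|x^k\|^2$. At least half of $\|Ax^k\|^2$ then comes from spectral values not smaller than $\mu_n$. Thus $\|Mx^k\|^2\ge\frac12\mu_n\|Ax^k\|^2$ and $\lambda_k\le2/\mu_n$. For large $n$ this bound also covers $k<k_0$. With $\Lambda_k=\max_{j\le k}\lambda_j$,

$$\sum_{1\le k\le T_n}\frac1{k\sqrt{\Lambda_k}}\ge\sqrt{\frac{\mu_n}2}\,\log T_n=\frac1{\sqrt{2\mu_n}}\to\infty.$$

Theorem 3.1 applies. □

For example, Theorem 3.3 covers the injective compact operator $\operatorname{diag}(\sqrt{\mu_n})$ on $\ell^2$.

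## 4 A limiting form of the iteration without norm convergence

In (5), the symmetry of $M$ gives $\langle v^k,x^l\rangle=(\lambda_k/\lambda_l)\langle v^l,x^k\rangle$. So $v^k$ is almost orthogonal to $x^l$ when $\lambda_k$ is much smaller than $\lambda_l$. The next definition keeps only this relation and the order of the step sizes.

**Definition 4.1** Let $\prec$ be a linear order on $\{0,1,2,\dots\}$ in which every index has finitely many predecessors. Let $\{x_k\}$ and $\{p_k\}$ be sequences in a Hilbert space, and put $w_k=x_k-x_{k+1}$ and $v_k=w_k-ap_k$. These data form a *model* if:

(M1) $\langle p_k,x_l-p_l\rangle=0$ for all $k,l$;

(M2) $\langle v_k,x_l\rangle=0$ whenever $k\prec l$;

(M3) $\|v_k\|^2=b\langle v_k,x_k\rangle$ for all $k$;

(M4) $x_k\rightharpoonup0$, and for each $k$ we have $\langle p_k,p_l\rangle=0$ for all large $l$;

(M5) for some numbers $\eta_k>0$ and all $\alpha$, both $\|\sum_k\alpha_kp_k\|^2$ and $\|\sum_k\alpha_k(x_k-p_k)\|^2$ are at least $\sum_k\eta_k\alpha_k^2$.

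**Theorem 4.1** *Let $(a,b)$ be admissible and $\varepsilon\in(0,1)$. There is a model with $1-\varepsilon\le\|x_k\|\le1+\varepsilon$ for all $k$.*

*Proof* Fix $\gamma,d,q,\eta$ as in Lemma 2.3. We shall choose a large number $K\ge1$ and then an integer $J$ that is large in terms of $K$ and $\varepsilon$. Constants in $O(\cdot)$ do not depend on $K$, $J$ or any index.

We construct a slowly moving path and add sequences from Lemma 2.3 in orthogonal directions. The lower bounds in that lemma will allow us to apply Lemma 2.4.

*Step 1. The order and the path.* Divide the nonnegative integers into consecutive segments $I_j=\{k_j,\dots,k_{j+1}-1\}$, $j\ge0$. Their lengths $N_j$ are chosen in Step 2. Group the segments into consecutive blocks $L_0,S_0,L_1,S_1,\dots$, where $L_m$ and $S_m$ each consist of $2^mJ$ segments. We call $L_m\cup S_m$ *stage* $m$, denote its first index by $s_m$, and put $S_{-1}=\emptyset$. Use the natural order within each block, and order the blocks by

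$$L_0\prec L_1\prec S_0\prec L_2\prec S_1\prec L_3\prec S_2\prec\cdots.$$

This differs from the natural order only in that $L_m$ precedes $S_{m-1}$.

Let $e_0,e_1,\dots$ be orthonormal and put $\varphi_m=\pi/(2^{m+1}J)$. We take $J\ge2$ with $K\varphi_0^2\le1$. Define vertices $Z_j$, starting with $Z_0=e_0$. If $I_j$ belongs to stage $m$, obtain $Z_{j+1}$ by rotating $Z_j$ through the angle $\varphi_m$ and multiplying it by $\cos^2\varphi_m$. The rotations lead from the direction $e_{2m}$ to $e_{2m+1}$ during $L_m$, and from $e_{2m+1}$ to $e_{2m+2}$ during $S_m$. The sum of all squared angles is $\pi^2/J$, so $1-\pi^2/J\le\|Z_j\|\le1$.

Put $W_j=Z_j-Z_{j+1}$ and $t_j=\langle W_j,Z_{j+1}\rangle$. Then

$$\|W_j\|^2\le2\varphi_m^2,\qquad 0<t_j=\|Z_j\|^2\cos^3\varphi_m\,(1-\cos\varphi_m)\le\varphi_m^2.$$

For $k\in I_j$, define

$$\chi_k=\frac{k_{j+1}-k}{N_j},\qquad z_k=Z_{j+1}+\chi_kW_j.$$

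We have $z_k\rightharpoonup0$ and $1-\pi^2/J\le\|z_k\|\le1$.

*Step 2. The lengths.* For $k\in I_j$ in stage $m$, put $\bar\sigma_k=K\varphi_m^2/N_j\le1/N_j$. Let $\omega_m$ be the sum of $1/N_j$ over the segments of stage $m$. Let $D_j$ be the union of $S_{m-1}$ and the segments of stage $m$ that follow $I_j$. We require $N_j>d$ and

$$\omega_m\le\varphi_{m+1}^2,\qquad \omega_m\sum_{l\in S_{m-1}}\frac1{\bar\sigma_l}\le\frac1{K^2},\qquad \frac1{t_jN_j}\sum_{l\in D_j}\frac1{\bar\sigma_l}\le\frac{2^{-j}}K. \tag{13}$$

Choose the lengths stage by stage, going from the last segment to the first within each stage. The sums over $l$ in (13) then involve only lengths already chosen. So it suffices to take each new length large enough.

*Step 3. The auxiliary sequences.* For $k\in\mathbb Z$, let

$$\sigma_k^m=\max\{\bar\sigma_lq^{-|k-l|}:l\text{ in stage }m\}.$$

Write $\sigma_k=\sigma_k^m$ when $k$ is in stage $m$. Then $\bar\sigma_k\le\sigma_k\le\omega_m$. Summing the geometric tails on both sides of each segment gives

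$$\sum_{k\text{ in stage }m}(\sigma_k-\bar\sigma_k)+\sum_{k\text{ outside stage }m}\sigma_k^m=O(\omega_m). \tag{14}$$

Apply Lemma 2.3 to $\sigma^m$. We obtain vectors $y_k^m,u_k^m$ and a projection in a space $Y_m$. Take the spaces $Y_m$ orthogonal to each other and to all $e_i$. Let $P$ be the direct sum of these projections, with $Pe_i=0$. Define

$$\tilde y_k^m=\begin{cases}(I-P)y_{s_m}^m,&k<s_m,\\ y_k^m,&s_m\le k<s_{m+1},\\ \chi_k(I-aP)^{k-s_{m+1}}y^m_{s_{m+1}},&k\text{ in the first segment of stage }m+1,\\ 0,&\text{for all later }k,\end{cases}$$

and put

$$x_k=z_k+\sum_{m\ge0}\tilde y_k^m.$$

By (9), (13) and (14), $\sum_m\sup_k\|\tilde y_k^m\|^2=O(K/J)$. Hence $x_k\rightharpoonup0$, and the required norm bounds hold for large $J$. In particular $\|x_k\|\le2$.

Let $G$ and $B$ be the Gram matrices of $\{x_k\}$ and $\{Px_k\}$. Write $\|\alpha\|_\sigma^2=\sum_{k\ge0}\sigma_k\alpha_k^2$, and likewise for $\beta$. We claim that

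$$B[\alpha]\ge\eta\|\alpha\|_\sigma^2,\qquad(G-B)[\alpha]\ge\eta\|\beta\|_\sigma^2. \tag{15}$$

Indeed, $\sum_k\alpha_kP\tilde y_k^m$ is a combination of the $Py_k^m$, $s_m\le k\le s_{m+1}$, whose coefficients on stage $m$ are $\alpha_k$. Similarly, $\sum_k\alpha_k(I-P)\tilde y_k^m$ is a combination of the corresponding $(I-P)y_k^m$, and the partial sums of its coefficients on stage $m$ are $\beta_k$. Lemma 2.3(ii), summed over $m$, gives (15).

By (13), $\sigma_{s_m}\le\omega_m\le\sigma_{s_m-1}/K^2$ for $m\ge1$. Thus $\sigma_{k+1}\le q\sigma_k$ for all $k\ge0$. Since $\alpha_k=\beta_k-\beta_{k-1}$, with $\beta_{-1}=0$,

$$\|\alpha\|_\sigma^2\le2(1+q)\|\beta\|_\sigma^2. \tag{16}$$

*Step 4. The entries of the matrix $F$ in (10).* Let $k\in I_j$ be in stage $m$, and write $s=s_m$ and $s'=s_{m+1}$. If $m\ge1$ and $I_j$ is the first segment of the stage, put $c=(I-P)y_s^{m-1}$ and $p=Py_s^{m-1}$. Otherwise put $c=p=0$. By (9), (13) and (14), $\|c\|^2+\|p\|^2=O(\varphi_m^2)$. With $\hat W_j=W_j+c$, we have

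$$v_k=\frac{\hat W_j}{N_j}+\frac{(1-a)^{k-s+1}p}{N_j}+u_k^m-\mathbf 1_{\{k=s'-1\}}Py_{s'}^{m+1}.$$

Let $k\prec l$. We take the inner product of each of these four terms with $x_l$.

The first term gives $(t_j+\chi_l\|\hat W_j\|^2)/N_j$ for $l\in I_j$, and $O(1/N_j)$ for $l\in D_j$. It gives zero for other $l\succ k$. To see this, note that $W_j$ is orthogonal to the path outside its own block and the two blocks adjacent to it in time. If its block is $S_m$, both adjacent blocks precede it in the order $\prec$. Also, the only $l\succ k$ for which $c$ can contribute lie in $I_j\cup S_{m-1}$.

The second term gives $O\big((1-a)^{k+l-2s}\varphi_m^2/N_j\big)$ for $l\in I_j$, and $O\big((1-a)^{k-s}\|p\|/N_j\big)$ for $l\in S_{m-1}$. It gives zero otherwise.

The third term gives zero for $l$ in stage $m$, by Lemma 2.3(i). If $l$ is in a later stage and $\tilde y_l^m\ne0$, then $l\in L_{m+1}$, which forces $k\in L_m$. In that case $\tilde y_l^m$ is a combination of $y_{s'}^m$ and $Py_{s'}^m$. Both are orthogonal to $u_k^m$, by Lemma 2.3(i), by (9) and because $|S_m|>d$. The only remaining case is $k\in L_m$, $l\in S_{m-1}$, where we obtain

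$$\langle y_k^m-y_{k+1}^m,(I-P)y_s^m\rangle.$$

By (9) and Lemma 2.3(iii), this equals $\sigma_k$ if $k>s+d$, and it is always $O(\sigma_k)$.

The fourth term gives zero. Indeed, if $k=s'-1$ and $k\prec l$, then $l$ comes after $L_{m+1}$ in time. So $P\tilde y_l^{m+1}$ is a multiple of some $Py_i^{m+1}$ with $i>s'+d$.

For $l$ following $I_j$ in the order $\prec$, define

$$h_j(l)=\langle\hat W_j,x_l\rangle+K\varphi_m^2\mathbf 1_{S_{m-1}}(l),$$

and put $h_j(l)=0$ for other $l$. Then $h_j=O(1)$ and $h_j$ is supported in $D_j$. Define a symmetric remainder $R$ by requiring that, for $k\in I_j$ and $k\preceq l$,

$$F_{kl}=R_{kl}+\frac1{N_j}\begin{cases}t_j+\chi_l\|\hat W_j\|^2,&l\in I_j,\\ h_j(l),&l\notin I_j.\end{cases} \tag{17}$$

We show that

$$|R[\alpha]|=O(1/K)\|\alpha\|_\sigma^2. \tag{18}$$

There are three kinds of entries.

(a) The off-diagonal entries within the first segment of a stage are $O\big((1-a)^{k+l-2s}\bar\sigma_k/K\big)$. They satisfy (18) by the Cauchy–Schwarz inequality.

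(b) For $k\in L_m$ and $l\in S_{m-1}$, we have $|R_{kl}|\le\varrho_k$, where

$$\varrho_k=(\sigma_k-\bar\sigma_k)+O(\sigma_k)\mathbf 1_{\{k\le s+d\}}+O\big((1-a)^{k-s}\|p\|/N_j\big).$$

By (14) and the bound on $p$, $\sum_{k\in L_m}\varrho_k^2/\sigma_k=O(\omega_m)$. The Cauchy–Schwarz inequality and the second condition in (13) bound the contribution of these entries by $O(1/K)\sum_{k\in S_{m-1}\cup L_m}\sigma_k\alpha_k^2$.

(c) Consider the diagonal. If $k\ne s'-1$, then $k\prec k+1$. Lemma 2.3(i) and the formula for $v_k$ show that $\|v_k\|^2-b\langle v_k,x_k\rangle$ and $F_{k,k+1}$ are both $O(\varphi_m^2/N_j)=O(\sigma_k/K)$. If $k=s'-1$, the first of these quantities has the additional term $\|Py_{s'}^{m+1}\|^2=O(\omega_{m+1})$, and $F_{k,k+1}=\langle v_{s'},x_{s'-1}\rangle=O(\omega_{m+1})$. Here $\omega_{m+1}\le\sigma_k/K^2$. In both cases $R_{kk}=O(\sigma_k/K)$.

This proves (18).

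*Step 5. Positivity.* Put $U_j=\sum_{k\in I_j}\alpha_k$ and $V_j=\sum_lh_j(l)\alpha_l$. By (17),

$$F[\alpha]=R[\alpha]+\sum_j\Big(T_j+\frac{2U_jV_j}{N_j}\Big),\qquad T_j=\frac{t_jU_j^2}{N_j}+\frac{\|\hat W_j\|^2}{N_j^2}\sum_{i\in I_j}(\beta_i-\beta_{k_j-1})^2.$$

We have

$$\frac{2|U_jV_j|}{N_j}\le\frac{t_jU_j^2}{N_j}+\frac{V_j^2}{t_jN_j}\le T_j+\frac{V_j^2}{t_jN_j}.$$

The Cauchy–Schwarz inequality and the third condition in (13) give $\sum_jV_j^2/(t_jN_j)=O(1/K)\|\alpha\|_\sigma^2$. Furthermore,

$$T_j=O(\varphi_m^2/N_j)\sum_{i=k_j-1}^{k_{j+1}-1}\beta_i^2.$$

Since $\varphi_m^2/N_j\le\sigma_k/K$ on $I_j$ and $\sigma_{k+1}\le q\sigma_k$, it follows that $\sum_jT_j=O(1/K)\|\beta\|_\sigma^2$. Together with (16) and (18), these estimates yield

$$-O(1/K)\|\alpha\|_\sigma^2\le F[\alpha]\le O(1/K)\|\beta\|_\sigma^2. \tag{19}$$

Let $B'=B+F/a$. For large $K$, (15), (16) and (19) give

$$B'[\alpha]\ge\frac\eta2\|\alpha\|_\sigma^2,\qquad(G-B')[\alpha]\ge\frac\eta{4(1+q)}\|\alpha\|_\sigma^2.$$

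Take a realization $x'_k,P'$ of $(G,B')$ and put $p_k=P'x'_k$. It satisfies (M1) and (M5), and it satisfies (M2) and (M3) by Lemma 2.4. The Gram matrix $G$ is unchanged, so the norm bounds and weak convergence persist. Finally, $B_{kl}$ and $F_{kl}$ vanish unless $k$ and $l$ lie in the same or adjacent stages. This gives (M4). □

## 5 The closed range criterion

We now turn a model into an exact orbit for a prescribed operator.

**Theorem 5.1** *Let $(\rho_1,\rho_2)$ be admissible and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The following are equivalent:*

(i) *$A$ has closed range;*

(ii) *the iteration (4) converges in norm for every closed affine subspace $C$, every $y\in A(C)$ and every $x^0$.*

*More precisely, suppose that the range of $A$ is not closed. Let $\varepsilon\in(0,1)$ and let $\{\delta_k\}$ be any positive sequence. Then there are a closed linear subspace $C$ with $C\cap\ker A=\{0\}$ and a unit vector $x^0$ such that the iterates for $y=0$ satisfy $x^k\rightharpoonup0$ and*

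$$\|x^k\|\ge1-\varepsilon,\qquad 0<\|Ax^k\|\le\delta_k\qquad\text{for all }k.$$

*Proof* Corollary 3.2 shows that (i) implies (ii). It remains to prove the last assertion. Take a model from Theorem 4.1 with tolerance $\varepsilon/4$. We may assume that $\eta_k\le1$ in (M5). In this proof, constants in $O(\cdot)$ depend only on $a$ and $b$.

*Step 1. Perturbations of the model.* For a small $\epsilon_*\in(0,\varepsilon/4)$, put

$$\epsilon_l=\epsilon_*4^{-l}\min_{k\le l}\eta_k.$$

Let $\mathcal E$ be the set of pairs $(E,\Delta)$, consisting of a matrix and a sequence, such that $|E_{kl}|\le\epsilon_{\max(k,l)}$ and $|\Delta_k|\le\epsilon_k$. It is convex and compact in the product topology.

For $(E,\Delta)\in\mathcal E$, change the Gram matrix of the family $\{x_k,p_k\}$ as follows.

- Keep all $\langle x_k,x_l\rangle$.
- For $k\prec l$, keep $\langle p_k,x_l\rangle$, subtract $E_{kl}$ from $\langle p_k,p_l\rangle$, and add $E_{lk}-E_{kl}$ to $\langle p_l,x_k\rangle$.
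- Add a number $d_k$ to $\|p_k\|^2$, and add $d_k+E_{kk}$ to $\langle p_k,x_k\rangle$.

If $d'_k$ is the change in $\langle p_k,x_{k+1}\rangle$, then $\|v_k\|^2-b\langle v_k,x_k\rangle$ changes by

$$-a\kappa d_k-a(2-b)E_{kk}+2ad'_k.$$

Choose $d_k$ so that this equals $\Delta_k$.

An entry with indices $k,l$ changes by $O(\epsilon_{\max(k,l)})$, which is at most $O(\epsilon_*)2^{-k-l}\sqrt{\eta_k\eta_l}$. By (M1) and (M5), the original Gram matrix is bounded below by the diagonal matrix with entry $\eta_k/3$ at both $x_k$ and $p_k$. For small $\epsilon_*$, the new matrix has the same bound with $\eta_k/6$. It is therefore the Gram matrix of linearly independent vectors, which we again call $x_k,p_k$.

These vectors are bounded uniformly in $k$ and $(E,\Delta)$. They satisfy (M2), $x_k\rightharpoonup0$, and

$$\langle p_k,x_l-p_l\rangle=E_{kl},\qquad\|v_k\|^2-b\langle v_k,x_k\rangle=\Delta_k. \tag{20}$$

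Since $\|v_k\|^2\ge a^2\eta_k/6$, we also have $\langle v_k,x_k\rangle>0$ when $\epsilon_*<a^2/6$.

*Step 2. A triangular basis.* In the original model, (M1), (M2) and (M4) show that, for each $k$, the vectors $w_k,v_k$ are orthogonal to $x_l,v_l$ for all large $l$. We can therefore list all the vectors $v_k,w_k$ in one sequence $h_1,h_2,\dots$ with two properties:

- the $v_k$ appear in the order $\prec$;
- each $w_k$ appears after every $v_l$ with $\langle w_k,x_l\rangle\ne0$.

The same list works for all $(E,\Delta)$, because $\langle w_k,x_l\rangle$ is not perturbed. If $n(k)$ is the position of $v_k$, then $x_k\perp h_n$ for $n<n(k)$.

The $h_n$ are linearly independent. Let $f_1,f_2,\dots$ be their Gram–Schmidt orthonormalization. Since $x_k-x_l\rightharpoonup x_k$ as $l\to\infty$, each $x_k$ lies in the closed span of the $w_j$. Hence

$$x_k=\sum_{n\ge n(k)}\xi_{kn}f_n,\qquad v_k=\sum_{n\le n(k)}\zeta_{kn}f_n,$$

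where the omitted coefficients are zero. All coefficients are continuous on $\mathcal E$. Since $\xi_{k,n(k)}\zeta_{k,n(k)}=\langle v_k,x_k\rangle>0$, the function

$$\theta_k=\zeta_{k,n(k)}/\xi_{k,n(k)}$$

is positive and continuous on $\mathcal E$.

Put $r_{ln}=|\xi_{ln}|+|\zeta_{ln}|$. There are constants $\Gamma_n\ge1$ such that

$$r_{ln}\le\Gamma_n\epsilon_l\qquad\text{for all }l\text{ and all }(E,\Delta)\in\mathcal E. \tag{21}$$

Indeed, $f_n$ is a combination of $h_1,\dots,h_n$ with coefficients bounded on $\mathcal E$. For large $l$, the inner products of these vectors with $x_l,v_l$ were zero before the perturbation, so they are now $O(\epsilon_l)$. The finitely many remaining $l$ are covered by enlarging $\Gamma_n$.

*Step 3. Embedding into $H_1$.* Choose a decreasing sequence $\tau_n\in(0,1/2)$ such that $\tau=\sum_n\tau_n\Gamma_n\le1$ is as small as required in Step 4. As the range of $A$ is not closed, we can choose positive points $\mu_n$ of the spectrum of $M$ successively, each as small as we wish. We require that the intervals $[(1-\tau_n)\mu_n,(1+\tau_n)\mu_n]$ be disjoint and that, for $n\ge2$,

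$$2\max\{\theta_k,\theta_k^{-1}\}\frac{\mu_n}{\mu_{n-1}}\le\tau_n\qquad\text{on }\mathcal E,\text{ whenever }n(k)\le n. \tag{22}$$

For each $n$ this involves finitely many $k$, so it is possible by compactness.

Let $H^{(n)}$ be the spectral subspace of $M$ for the $n$th interval, and fix a unit vector $\phi_n\in H^{(n)}$. These subspaces are orthogonal and invariant under $M$, and $\|M\phi_n-\mu_n\phi_n\|\le\tau_n\mu_n$. Identify $f_n$ with $\phi_n$, so that $x_k,p_k,v_k$ become vectors of $H_1$. Define

$$\lambda_k=\frac{\theta_k}{\mu_{n(k)}},\qquad x^k=x_k+\sum_{n<n(k)}\frac{\zeta_{kn}}{\lambda_k\mu_n}\phi_n,\qquad v^k=\lambda_kMx^k,\qquad p^k=\frac{x^k-x^{k+1}-v^k}a.$$

By (22), the component of $x^k-x_k$ in $H^{(n)}$ has norm at most $\tau_nr_{kn}$. The same holds for $v^k-v_k$. In fact, its component is $\zeta_{kn}(M\phi_n/\mu_n-\phi_n)$ for $n\le n(k)$, and it is $\theta_k\xi_{kn}M\phi_n/\mu_{n(k)}$ for $n>n(k)$.

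Consider the inner product of one of $x^k,v^k$ with one of $x^l,v^l$. By (21) and the boundedness of $r_{kn}$, it differs from the corresponding inner product with subscripts by at most

$$3\sum_n\tau_nr_{kn}r_{ln}=O(\tau)\,\epsilon_{\max(k,l)}. \tag{23}$$

*Step 4. The fixed point.* Define $\Phi(E,\Delta)=(E',\Delta')$ by

$$E'_{kl}=E_{kl}-\langle p^k,x^l-p^l\rangle,\qquad\Delta'_k=\Delta_k-\big(\|v^k\|^2-b\langle v^k,x^k\rangle\big).$$

By (20), each of these numbers is a fixed linear combination of differences estimated in (23). The indices that occur are $k$ or $k+1$, and $l$ or $l+1$. As $\{\epsilon_l\}$ is decreasing,

$$E'_{kl}=O(\tau)\epsilon_{\max(k,l)},\qquad\Delta'_k=O(\tau)\epsilon_k.$$

For small $\tau$, the map $\Phi$ sends $\mathcal E$ into itself. Each coordinate of $\Phi$ is a uniformly convergent series over $n$ of continuous functions, so $\Phi$ is continuous. By the Schauder–Tychonoff theorem it has a fixed point. At that point,

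$$\langle p^k,x^l-p^l\rangle=0,\qquad\|v^k\|^2=b\langle v^k,x^k\rangle\qquad\text{for all }k,l. \tag{24}$$

Let $C$ be the closed span of the vectors $x^l-p^l$. It lies in $\bigoplus_nH^{(n)}$, so $C\cap\ker A=\{0\}$. The first identity in (24) gives $(I-P_C)x^k=p^k$. The vector $v^k=\lambda_kMx^k$ is nonzero, because its component in $H^{(n(k))}$ is nonzero. The second identity in (24) therefore gives

$$\lambda_k=b\,\frac{\|Ax^k\|^2}{\|A^*Ax^k\|^2}.$$

Since $x^{k+1}=x^k-ap^k-v^k$, the sequence $\{x^k\}$ is exactly the iteration (4) with $y=0$.

By (21), $\|x^k-x_k\|\le\tau\epsilon_k\le4^{-k}\varepsilon/4$. Thus $x^k\rightharpoonup0$ and $1-\varepsilon/2\le\|x^k\|\le1+\varepsilon/2$. Also,

$$\|Ax^k\|^2=\langle v^k,x^k\rangle/\lambda_k=O(\mu_{n(k)}/\theta_k).$$

By choosing $\mu_{n(k)}$ small enough in Step 3, we obtain $\|Ax^k\|\le\delta_k/2$. The iteration is homogeneous, so dividing all iterates by $\|x^0\|$ completes the proof. □

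The theorem has the following consequences for the multiple-sets algorithm.

**Corollary 5.2** *Fix arbitrary positive weights in (2).*

(i) *Let $(\rho_1,\rho_2)$ be admissible and let $A$ have nonclosed range. For all $t,r\ge1$, there is an MSSFP (1) consisting of closed linear subspaces on which (2) fails to converge in norm from some initial point. The same holds for the relaxed algorithm of [6, Theorem 4.1].*

(ii) *Let $(\rho_2,\rho_1)$ be admissible, let $A=I$ and $r=1$, and let $C_1,\dots,C_t$ be proper closed linear subspaces. Then (2) converges in norm for every closed linear subspace $Q_1$ and every $x^0$ if and only if $C_1^\perp+\dots+C_t^\perp$ is closed.*

*Proof* For (i), take $C_i=C$ from Theorem 5.1 and $Q_j=\{0\}$. Then (2) reduces to (4). For the relaxed algorithm, describe these sets as the zero level sets of $\operatorname{dist}(\cdot,C)$ and $\|\cdot\|$. These functions have bounded subdifferentials, and the associated half-space projections of $x^k$ and $Ax^k$ equal the exact projections.

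For (ii), put $\tilde Ax=\big(\sqrt{\alpha_i}(I-P_{C_i})x\big)_{i=1}^t$. Then (2) is the iteration (4) for the operator $\tilde A$ and the subspace $Q_1$, with the two parameters interchanged. The range of $\tilde A^*$ is $C_1^\perp+\dots+C_t^\perp$, and it is closed exactly when the range of $\tilde A$ is closed. Theorem 5.1 applies. □

**Remark 5.1** In the example of Theorem 5.1, every iterate stays at distance at least $1-\varepsilon$ from the unique solution. Exact data are compatible with every noise level. Hence no stopping rule makes (4) a norm convergent regularization method for that problem and initial point.

## 6 Conclusions

For admissible constant parameters, including $\rho_1=\rho_2=0.9$, the splitting self-adaptive algorithm converges in norm on all problems (3) with a given operator exactly when that operator has closed range. The weak convergence in the theorems of [6] therefore cannot be replaced by norm convergence, even for linear constraints. Truncation at $\log^2(k+2)$ repairs this for problem (3), and it still permits unbounded step sizes and requires no knowledge of $\|A\|$.

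Theorem 3.3 shows that the closed range criterion fails when $4\rho_2<\rho_1$. We have not determined the exact set of parameters for which it holds, nor whether condition (11) is optimal. The counterexamples use a specially chosen subspace and initial point, and they give no information about typical initial points.
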